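\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DT}{\Delta T}
\newcommand{\dist}{\operatorname{dist}}

\title{The Largest Optimality Radius of Strong Approximate Minimizers
and Its Evaluation Complexity in Unconstrained Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong approximate minimizer of order $q$ is certified on a ball whose radius
$\delta$ is left to the algorithm. We ask how large a radius can be demanded, and
at what cost. Let $\epsilon$ be the tolerance, $L$ the Lipschitz constant of the
$q$-th derivative and $\theta=L\delta/((q+1)\epsilon)$. Every radius is attainable
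for $q\le2$. For every $q\ge3$ and in every dimension larger than one, we show that
$\theta=1$ is an exact threshold: the test of order $q$ can always be met below it,
and may have no solution above it. Below the threshold, the optimal dimension-free
evaluation complexity over all randomized algorithms is
$\Theta\big(\epsilon^{-(q+1)}\theta^{-(q-1/q)}(1-\theta)^{-1}\big)$. We also find the
largest radius, asymptotically, for individual functions with a manifold of
minimizers. Without Lipschitz continuity, an explicit nonnegative polynomial in two
variables has no strong approximate minimizer of order three for small tolerances.
\end{abstract}

\section{High-Order Termination Tests and Their Radius}

A method that seeks a minimizer of order higher than two needs a rule for stopping.
The rule developed by Cartis, Gould and Toint \cite{CGT18,CGT20,CGTbook} computes
the largest decrease of the Taylor polynomial of degree $q$ on a ball of radius
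$\delta$, and compares it with $\epsilon\delta^q/q!$. The user chooses the tolerance
$\epsilon$, but the radius is whatever the algorithm holds when it stops. For
$q\le2$ one may take $\delta=1$ \cite[Lemma~4.3]{CGT20}. For higher orders, the
analyses of regularization methods \cite[Lemma~4.4]{CGT20} and of the inexact
trust-region method {\sf TR$q$DA} \cite{CGT21} guarantee only a small multiple of
$\epsilon$, which depends on the parameters of the method.

The radius matters for two reasons. It is the size of the region about which the
test says something. It also governs the accuracy needed in the derivatives: a
gradient error $\zeta$ can change the measured decrease by $\zeta\delta$, so that
$\zeta$ is required to be of order $\epsilon\delta^{q-1}$ \cite{CGT21,BGMT21}. It is
therefore natural to let the user prescribe $\delta$, and to ask \emph{how large a
radius can be demanded, and how many evaluations this takes}. Composite and
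constrained examples in which a particular minimizer fails the test for $\delta=1$
are given in \cite[Section~3]{CGT20}. They leave open whether some other point
passes it, and we know of no published answer to either part of the question.

The answer is governed by $\theta=L\delta/((q+1)\epsilon)$, where $L$ is the
Lipschitz constant of the $q$-th derivative. Taylor's theorem shows that the test
has a solution when $\theta<1$. In Section~2 we prove that this limit is exact for
all $q\ge3$ in two or more variables, although it is not exact for $q\le2$, nor for
even $q$ in one variable. In Section~3 we determine the optimal number of evaluations
for every $\theta\in(0,1)$, up to a factor depending only on $q$. It has a simple
pole at $\theta=1$. Section~4 shows that strong approximate minimizers may fail to
exist for every radius in $(0,1]$ when the derivatives are not Lipschitz continuous.

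\section{Taylor decrements and attainable radii}

We minimize $f:\R^n\to\R$ without constraints. Norms are Euclidean, and the induced
norm of a symmetric tensor $S$ of order $j$ equals $\max_{\|d\|=1}|S[d]^j|$. Let
$T_{f,j}(x,d)$ be the Taylor polynomial of degree $j$ at $x$, and set
\[
\DT_{f,j}(x,d)=f(x)-T_{f,j}(x,d),\qquad
\phi_{f,j}^\delta(x)=\max_{\|d\|\le\delta}\DT_{f,j}(x,d).
\]
The point $x$ is a \emph{strong approximate minimizer of order $q$} \cite{CGT20} if
\begin{equation}\label{strong}
\phi_{f,j}^{\delta_j}(x)\le\tau_j:=\epsilon_j\frac{\delta_j^j}{j!}
\quad\mbox{for } j=1,\ldots,q.
\end{equation}
Radii are usually taken in $(0,1]$; unless stated otherwise we allow any positive
value. Until Section~4 we work under the assumptions of \cite{CGT21}.
\begin{description}
\item[AS.1] $f$ is $q$ times continuously differentiable and, for $j=1,\ldots,q$,
the derivative $\nabla^jf$ is Lipschitz continuous with smallest constant $L_{f,j}$.
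\item[AS.2] $f$ is bounded below.
\end{description}
With $R_{f,j}(x,d)=f(x+d)-T_{f,j}(x,d)$, Taylor's theorem gives
\begin{equation}\label{basic}
\DT_{f,j}(x,d)=f(x)-f(x+d)+R_{f,j}(x,d),\qquad
|R_{f,j}(x,d)|\le\frac{L_{f,j}}{(j+1)!}\|d\|^{j+1}.
\end{equation}
Given bounds $L_j\ge L_{f,j}$, define $\theta_j=L_j\delta_j/((j+1)\epsilon_j)$. We
start with the easy direction, which is implicit in \cite{CGT18,CGT20}.

\begin{lemma}\label{easy}
For $j\le2$, the ratio $\phi_{f,j}^\delta(x)/\delta^j$ is nonincreasing in $\delta$.
If AS.1 and AS.2 hold and $\theta_j<1$ for $3\le j\le q$, then \eqref{strong} holds
whenever $f(x)$ is close enough to $\inf f$.
\end{lemma}

\begin{proof}
For $j\le2$, a maximizer $d$ of the decrement satisfies $\nabla f(x)^Td\le0$, since
$-d$ is also feasible. Hence $\DT_{f,j}(x,td)\ge t^j\DT_{f,j}(x,d)$ for $t\in[0,1]$,
which proves the first statement. We may thus reduce $\delta_1$ and $\delta_2$ until
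all $\theta_j<1$. The second statement then follows from \eqref{basic}, which gives
$\phi_{f,j}^{\delta_j}(x)\le f(x)-\inf f+\theta_j\tau_j$.
\end{proof}

From now on $q\ge3$. We concentrate on the test of order $q$ and drop the index $q$
from $\phi$, $\DT$, $R$, $\epsilon$, $\delta$, $L$ and $\theta$. The test reads
\begin{equation}\label{test}
\phi_f^\delta(x)\le\epsilon\frac{\delta^q}{q!}
=\frac{L}{(q+1)!}\,\frac{\delta^{q+1}}{\theta}.
\end{equation}
Every negative result for \eqref{test} applies to \eqref{strong}, whatever the other
tolerances and radii. We write $\Lambda(f)=L_{f,q}/(q+1)!$. If $f$ is a polynomial of
degree $q+1$ with leading form $P$, then $R_f(x,d)=P(d)$ and
$\Lambda(f)=\max_{\|d\|=1}|P(d)|$. We also use the scaling
$f_t(x)=t^{q+1}f(x/t)$, for which
\begin{equation}\label{scale}
L_{f_t,j}=t^{q-j}L_{f,j}\quad\mbox{and}\quad
\phi_{f_t}^{t\delta}(tx)=t^{q+1}\phi_f^\delta(x).
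\end{equation}

\subsection{Truncating polynomials}

Our examples are built from polynomials. They must be modified at infinity to satisfy
AS.1, with almost no increase in $\Lambda$. Call a function \emph{tame} if it is
$C^\infty$ and each of its derivatives of order at least two is bounded.

\begin{lemma}\label{trunc}
Let $p$ be a polynomial of degree $\nu\le q+1$, and let $\eta,\rho>0$.

\noindent{\rm(i)} There is a smooth, radial, compactly supported $\chi$, equal to one
for $\|x\|\le\rho$, such that $\Lambda(\chi p)\le\Lambda(p)+\eta$.

\noindent{\rm(ii)} If $\nu\ge2$ and the leading form of $p$ is positive definite,
there is a tame $\tilde p$, equal to $p$ for $\|x\|\le\rho$, such that
$\Lambda(\tilde p)\le\Lambda(p)+\eta$. Its radial derivative is at least one outside a
ball depending only on $p$, and it is radial if $p$ is.
\end{lemma}

\begin{proof}
Write $r=\|x\|$. Fix a smooth nonincreasing $\chi_0$, equal to one on $(-\infty,1]$ and
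to zero on $[2,\infty)$, and set $\chi(x)=\chi_0(K^{-1}\log r)$ with $K$ large. For
$i\ge1$, the tensor $\nabla^i\chi$ vanishes for $r\le e^K$ and is $O(K^{-1}r^{-i})$
elsewhere, while $\nabla^{q+1-i}p=O(r^i)$ for $r\ge1$. Leibniz's rule gives
$\Lambda(\chi p)\le\Lambda(p)+O(1/K)$, and hence (i).

For (ii), let $\mu\in(0,1)$ and $p_1=\mu p+(1-\mu)\chi p$. Outside a ball depending only
on $p$ we have $0<p\le r\,\partial_rp$ and $\partial_rp\ge1$, and
$\partial_rp\to\infty$ with $r$. Thus, for $K$ large,
$\Lambda(p_1)\le\Lambda(p)+\eta$ and
$\partial_rp_1\ge(\mu-O(1/K))\,\partial_rp\ge1$ for $r\ge e^K$. Now take
$K'\ge e^{2K}$ large and define
\[
\tilde p=\chi_0(r/K')\,p_1+\big(1-\chi_0(r/K')\big)\,p_2,\qquad
p_2=\mu A(K')^{\nu-2}r^2 .
\]
Here $A$ depends only on $p$ and is such that $p_1=\mu p\le p_2$ on the shell
$K'\le r\le2K'$. On this shell,
$\partial_r\tilde p\ge\min[\partial_rp_1,\partial_rp_2]\ge1$ and
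$\|\nabla^{q+1}\tilde p\|\le C\mu$, with $C$ independent of $\mu$, $K$ and $K'$. Beyond
it, $\tilde p$ is quadratic. It suffices to choose $\mu\le\eta/C$ at the outset.
\end{proof}

We also fix the map $Q(y)=\chi(y)y$, with $\chi$ as in this proof and $K$ a large
absolute constant. It has compact support and is the identity for $\|y\|\le2$. Its
Jacobian is symmetric with eigenvalues $\chi$ and $\chi+r\partial_r\chi$, so $Q$ is
$1$-Lipschitz. The bounds on $Q$ and its derivatives do not depend on the dimension.

\subsection{Functions with a valley of minimizers}

We say that a tame function $w\ge0$ is a \emph{valley function} if its zero set
$\Sigma$ is a compact manifold without boundary, of positive dimension, and if, for
some $c>0$,
\begin{equation}\label{valley}
w(x)-\min_{\|d\|\le t}w(x+d)\ge ct^2
\quad\mbox{for all $x$ and all } 0\le t\le\min[c,\dist(x,\Sigma)].
\end{equation}
The following three conditions together imply \eqref{valley}:
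\begin{itemize}
\item $\nabla^2w$ is positive definite on the normal spaces of $\Sigma$ (the
Morse--Bott condition, see \cite{RB23});
\item $\nabla^2w$ has a negative eigenvalue at every other critical point;
\item $\|\nabla w\|$ is bounded away from zero outside a compact set.
\end{itemize}
Indeed, near $\Sigma$ the gradient norm is then at least a fixed multiple of
$\dist(x,\Sigma)$, and a steepest-descent step of length proportional to $t$ suffices.
Elsewhere, $\max[\|\nabla w\|,-\lambda_{\min}(\nabla^2w)]$ is bounded away from zero by
compactness, and we step along $-\nabla w$ or a suitably signed eigenvector.

Let $\mathcal{U}_x$ be the set of unit vectors tangent to $\Sigma$ at $x$, and define
\[
P_x(u)=\frac{\nabla^{q+1}w(x)[u]^{q+1}}{(q+1)!},\qquad
\lambda(w)=\min_{x\in\Sigma}\,\max_{u\in\mathcal{U}_x}P_x(u).
\]
A step along the valley does not change $w$. By \eqref{basic}, the Taylor model
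nevertheless predicts a decrease equal to the remainder.

\begin{lemma}\label{dich}
Let $w$ be a valley function and $\gamma\in(0,1)$. There is a $c_\gamma>0$ such that,
for all small enough $\delta$, every $x$ satisfies one of the following.

\noindent{\rm(a)} $w(x)-w(x+d)\ge c_\gamma\delta^2$ for some $d$ with $\|d\|\le\delta$.

\noindent{\rm(b)} There is an $\bar x\in\Sigma$ with $\|x-\bar x\|\le\gamma\delta$ and,
for each $u\in\mathcal{U}_{\bar x}$, a step $d$ with
\[
\|d\|\le\delta,\qquad\|d-\delta u\|\le\gamma\delta,\qquad
\DT_w(x,d)\ge\big(P_{\bar x}(u)-\gamma\big)\delta^{q+1}.
\]
\end{lemma}

\begin{proof}
Let $\gamma'\in(0,\gamma/3]$. If $\dist(x,\Sigma)\ge\gamma'\delta$, then \eqref{valley}
gives (a). Otherwise let $\bar x$ be a nearest point of $\Sigma$, and let $x+d$ be the
end of the geodesic of $\Sigma$ of length $(1-\gamma')\delta$ that leaves $\bar x$ in
the direction $u$. Then $\|d\|\le\delta$ and
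$\|d-\delta u\|\le2\gamma'\delta+O(\delta^2)\le3\gamma'\delta$. Since
$w(x)\ge0=w(x+d)$,
\[
\DT_w(x,d)\ge R_w(x,d)=P_{\bar x}(d)+O(\delta^{q+2})
\ge\big(P_{\bar x}(u)-3(q+1)\Lambda(w)\gamma'-O(\delta)\big)\delta^{q+1}.
\]
The estimates are uniform in $x$ and $u$, and (b) follows for $\gamma'$ small.
\end{proof}

This determines the largest radius for an individual function.

\begin{theorem}\label{instance}
Let $w$ be a valley function with $\lambda(w)>0$. Let $\delta_*(\epsilon)$ be the
supremum of the $\delta\in(0,1]$ for which
$\phi_w^\delta(x)\le\epsilon\delta^q/q!$ has a solution. Then
\[
\lim_{\delta\to0}\frac{\inf_x\phi_w^\delta(x)}{\delta^{q+1}}=\lambda(w)
\quad\mbox{and}\quad
\lim_{\epsilon\to0}\frac{\delta_*(\epsilon)}{\epsilon}=\frac1{q!\,\lambda(w)}.
\]
\end{theorem}

\begin{proof}
In case (a) of Lemma~\ref{dich}, \eqref{basic} gives
$\phi_w^\delta(x)\ge c_\gamma\delta^2-\Lambda(w)\delta^{q+1}$. In case (b),
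$\phi_w^\delta(x)\ge(\lambda(w)-\gamma)\delta^{q+1}$. The lower limit of the first ratio
is therefore at least $\lambda(w)$.

Conversely, let $x\in\Sigma$ attain the minimum defining $\lambda(w)$, and let $d$ attain
$\phi_w^\delta(x)$. Then $0\le\DT_w(x,d)=R_w(x,d)-w(x+d)$, so that
$w(x+d)=O(\delta^4)$. By \eqref{valley}, $\dist(x+d,\Sigma)=O(\delta^2)$, and so $d$ is
within $O(\delta^2)$ of the tangent space at $x$. Hence
$\phi_w^\delta(x)\le R_w(x,d)\le\lambda(w)\delta^{q+1}+O(\delta^{q+2})$, which proves the
first limit.

Since $\phi_w^\delta$ is nondecreasing in $\delta$, it is bounded away from zero for
$\delta$ in any interval $[\delta_0,1]$ with $\delta_0>0$. Thus
$\delta_*(\epsilon)\to0$, and the second limit follows from the first.
\end{proof}

For $q=3$ the constant has a geometric meaning. Differentiating $\nabla w(x(t))=0$ three
times along a geodesic of $\Sigma$ gives
$\nabla^4w[\dot x]^4=3\nabla^2w[\ddot x]^2$, that is
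$P_x(\dot x)=\frac18\nabla^2w[\ddot x]^2$. Hence $\lambda(w)>0$ exactly when the second
fundamental form of $\Sigma$ vanishes nowhere. A circle of minimizers already forces
$\delta=O(\epsilon)$.

We next construct valleys for which $\lambda(w)$ is almost $\Lambda(w)$. For odd $q$ a
sphere will do. For even $q$ the form $P_x$ is odd, and we use a family of ellipsoids
that rotate as a second variable goes round a circle. Parts (ii) and (iii) below are
needed only in Section~3.

\begin{lemma}\label{extremal}
Let $\eta\in(0,1)$ and let $N$ be even, with $N\ge2$ if $q$ is even. Set $n=N+2$ for odd
$q$ and $n=N+4$ for even $q$. There are a coercive valley function $w$ on $\R^n$ and a
smooth $2$-Lipschitz map $Y:\R^n\to\R^N$, bounded together with each of its derivatives,
with the following properties.

\noindent{\rm(i)} $\Lambda(w)\le1$, $\lambda(w)>1-\eta$, and $Y$ vanishes somewhere on
$\Sigma$.

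\noindent{\rm(ii)} If $x\in\Sigma$ and $\|Y(x)\|$ is small enough, then for every unit
$e\in\R^N$ there is a $u\in\mathcal{U}_x$ with $P_x(u)>1-\eta$ and
$\langle Y'(x)u,e\rangle>\frac12$.

\noindent{\rm(iii)} If $\dist(x,\Sigma)\le\frac14$, then $\|Y(x)\|=r\sin\psi$ for some
$r\in[\frac12,\frac32]$ and $\psi\in[0,\frac\pi2]$ such that, for each $t\in[0,\psi]$,
there is an $x'$ with
\[
\|x'-x\|\le3t,\qquad w(x')=w(x),\qquad\|Y(x')\|=r\sin(\psi-t).
\]
\end{lemma}

\begin{proof}
Identify $\R^{N+2}$ with $\C^{N/2}\times\C$, keeping the real inner product, and let
$\Pi$ be the projection on the first factor. It is enough to obtain
$\Lambda(w)\le1+2\eta'$ and the lower bounds $1-\eta'$ in place of $1-\eta$, for
arbitrarily small $\eta'$, and then to divide $w$ by $1+2\eta'$.

\emph{Odd $q$.} Let $w$ be the truncation, by Lemma~\ref{trunc}(ii) with $\rho\ge2$, of
\[
\|v\|^{q+1}-\tfrac{q+1}2\|v\|^2+\tfrac{q-1}2,\qquad v\in\R^{N+2}.
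\]
This polynomial has radial derivative $(q+1)r(r^{q-1}-1)$ and vanishes on the unit
sphere. Hence $w$ meets the three conditions listed after \eqref{valley}, $\Sigma$ is the
unit sphere, and $P_x(u)=\|u\|^{q+1}$ on $\Sigma$. With $Y(v)=Q(\Pi v)$ we obtain (i).
Where $Y=0$ on $\Sigma$, the vector $u=(e,0)$ satisfies the inequalities in (ii).

\emph{Even $q$.} Write $x=(v,z)$ with $z\in\C$. For $|z|=1$, the real-linear map
$v\mapsto z\bar v$ is a symmetric involution that commutes with $\Pi$. Its eigenspaces
$E_\pm(z)$ both have real dimension $N/2+1\ge2$. Put $\alpha=\sqrt{q/(q+1)}$,
$\beta=1/(\alpha^q\sqrt{1-\alpha^2})$ and
\[
p(v,z)=\beta\,(\|v\|^2-1)\,\|v\|^{q-4}\langle z\bar v,v\rangle .
\]
The leading form $P=\beta\|v\|^{q-2}\langle z\bar v,v\rangle$ has degree $q+1$, and
$|P|\le\beta|z|\,\|v\|^q\le1$ on the unit sphere. At a point of
$\Sigma_0=\{\|v\|=|z|=1\}$, the vectors
\begin{equation}\label{good}
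u=\big(\alpha e',\pm\sqrt{1-\alpha^2}\,\mathrm{i}z\big),\qquad
e'\in E_\pm(\mathrm{i}z),\quad e'\perp v,\quad\|e'\|=1,
\end{equation}
are unit tangents with $P(u)=1$. Such vectors exist because $\dim E_\pm\ge2$. If
$\Pi v=0$ and $e\in\C^{N/2}$ is a unit vector, both components of $e$ in
$E_\pm(\mathrm{i}z)$ lie in $\C^{N/2}$ and are orthogonal to $v$. Taking $e'$ along the
larger one gives
\begin{equation}\label{corr}
\langle\alpha e',e\rangle\ge\alpha/\sqrt2>\tfrac12 .
\end{equation}

Choose $\chi$ by Lemma~\ref{trunc}(i), with $\rho=2$ and $\Lambda(\chi p)\le1+\eta'$. For
large $M$, let $S(v,z)$ be the sum of truncations of $(\|v\|^2-1)^2$ and
$(|z|^2-1)^2$. As $q\ge4$, we may arrange that $\Lambda(S)\le M^{-2}$ and that $S$ is
untruncated within distance one of the support of $\chi$. Then $S$ is a valley function
with zero set $\Sigma_0$. Define
\[
Z=\big(\tfrac14\beta\chi\|v\|^{q-4}z\bar v,\,0\big),\qquad
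\Phi(x)=x+Z(x)/M,\qquad w=M\,S\circ\Phi,
\]
and let $Y(x)=Q(\Pi V(x))$, where $V$ is the $v$-component of $\Phi$. For large $M$, the
map $\Phi$ is a diffeomorphism and both $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz.
Property \eqref{valley} is preserved, so $w$ is a valley function with
$\Sigma=\Phi^{-1}(\Sigma_0)$. Moreover, as $M\to\infty$,
\[
w-MS=\int_0^1\big\langle\nabla S(x+tZ/M),Z\big\rangle\,dt
\;\longrightarrow\;\langle\nabla S,Z\rangle=\chi p
\]
uniformly with all derivatives. Therefore $\Lambda(w)\le1+\eta'+o(1)$, and $P_x\to P$
uniformly for $\|x\|\le2$. Since $\Phi'\to I$, transporting the vectors \eqref{good} by
$\Phi^{-1}$ and normalizing them gives (i). With \eqref{corr}, it also gives the
inequalities in (ii) at the points of $\Sigma$ where $Y=0$.

In both cases these inequalities are strict, and they extend to small $\|Y(x)\|$ by
compactness. For (iii), let $\Phi$ and $V$ be the identity when $q$ is odd. Write
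$V(x)=r(e_1\sin\psi,\,e_2\cos\psi)$ with unit vectors $e_1\in\C^{N/2}$ and $e_2\in\C$
(if $N=0$, take $\psi=0$). Replace $\psi$ by $\psi-t$, keep $z$, and apply $\Phi^{-1}$.
This moves $x$ by at most $2rt\le3t$ and leaves $w$ unchanged.
\end{proof}

\begin{corollary}\label{single}
Let $n\ge2$ if $q$ is odd and $n\ge6$ if $q$ is even. For all $L,\eta>0$ there is a
$C^\infty$ function $f\ge0$ on $\R^n$, with $L_{f,j}\le L$ for $j=1,\ldots,q$, such that,
for all small enough $\epsilon$, no point satisfies \eqref{test} for any radius
$\delta\in[(1+\eta)(q+1)\epsilon/L,\,1]$.
\end{corollary}

\begin{proof}
Take $w$ from Lemma~\ref{extremal}, with $N=0$ or $N=2$ and $\lambda(w)$ close to one,
and multiply it by $L/(q+1)!$. The scaling \eqref{scale} with small $t$ preserves
$\lambda$ and $L_{f,q}$, and makes the other Lipschitz constants small. Now apply
Theorem~\ref{instance}. Adding variables on which $f$ does not depend leaves $\phi$
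unchanged.
\end{proof}

\subsection{The critical radius}

When a single radius is prescribed, finitely many minimizers are enough for $q\ge4$, and
we can also treat low dimensions.

\begin{theorem}\label{critical}
Let $q\ge3$ and $(n,q)\ne(1,3)$, and define
\[
\theta_*=\begin{cases}(1-2^{-q})^{-1}&\mbox{if $n=1$ and $q$ is even},\\
1&\mbox{otherwise.}\end{cases}
\]
If $\delta<\theta_*(q+1)\epsilon/L$, then \eqref{test} has a solution for every $f$ on
$\R^n$ that satisfies AS.1 and AS.2 with $L_{f,q}\le L$. If
$\delta>\theta_*(q+1)\epsilon/L$, there is such an $f$ for which it has none.
\end{theorem}

\begin{proof}
Let $B$ be the supremum of $\inf_x\phi_f^\delta(x)/\delta^{q+1}$ over the functions that
satisfy AS.1 and AS.2 with $\Lambda(f)\le1$. By \eqref{scale}, $B$ does not depend on
$\delta$. In view of \eqref{test}, we must show that $B=1/\theta_*$.

\emph{Upper bounds.} The bound $B\le1$ follows from \eqref{basic}. Suppose that $n=1$,
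that $q$ is even and that $|d|\le\delta=1$. With
$h(t)=f^{(q)}(x+t\,\mathrm{sign}\,d)$, we have $|h'|\le(q+1)!$ almost everywhere and
\[
R_f(x,d)=\frac1{q!}\int_0^{|d|}(|d|-t)^qh'(t)\,dt
\le\frac{2^{-q}}{q!}\big(h(|d|)-h(0)\big)+(q+1)\int_0^1|s^q-2^{-q}|\,ds .
\]
The last term equals $1-2^{-q}$. Hence
$\DT_f(x,d)\le W(x)-W(x+d)+1-2^{-q}$, where $W=f-2^{-q}f^{(q)}/q!$. Since
$|f^{(q)}|\le L_{f,q-1}$, the function $W$ is bounded below. Letting $W(x)$ tend to its
infimum gives $B\le1-2^{-q}$.

\emph{Lower bounds.} For odd $q$ and $n\ge2$, use Theorem~\ref{instance} and
Lemma~\ref{extremal} with $N=0$. In the remaining cases $q\ge4$, and it suffices to
consider $n\le2$. We use the following data, where $\R^2$ is identified with $\C$.
\[
\begin{array}{l|c|c|c|c}
 & S(x) & p(x) & \mathcal{Z} & z'\\ \hline
n=1,\ q\mbox{ odd} & (x^2-1)^2 & x^{q+1} & \{\pm1\} & -z\\
n=1,\ q\mbox{ even} & (x^2-1)^2 & -|x|^{q+1} & \{\pm1\} & -z\\
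n=2,\ q\mbox{ even} & |x^2-\bar x|^2+(|x|^2-1)^2 & |x|^{q-2}\,\mathrm{Im}(x^3)
 & \{z^3=1\} & e^{2\pi\mathrm{i}/3}z
\end{array}
\]
In each row, $S$ vanishes on $\mathcal{Z}$ and has no other local minimizer. For the last
row, note that $S=2r^4-2r^3\cos3\varphi-r^2+1$ in polar coordinates. The origin is a
strict local maximizer, and $\partial_rS=2r(4r+1)(r-1)$ when $\cos3\varphi=1$.

In each row, also, $\Lambda(p)=1$, $p$ is constant on $\mathcal{Z}$, and
\begin{equation}\label{chord}
R_p(z,z'-z)=|z'-z|^{q+1}/\theta_*\quad\mbox{for } z\in\mathcal{Z}.
\end{equation}
In the second row the left-hand side is $2^{q+1}-2$, and in the third
$(z'-z)^3=\mathrm{i}|z'-z|^3$.

Fix $\eta>0$ and $\delta\in(|z'-z|,3)$. Let $f_M=M\tilde S+\chi p$, where $\chi$ is
fixed, $\Lambda(\chi p)\le1+\eta$, $\Lambda(\tilde S)\le M^{-2}$, and both truncations
take place outside a large fixed ball. (The proof of Lemma~\ref{trunc}(i) applies
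unchanged to $-|x|^{q+1}$.) Choose $x_M$ at which $\phi_{f_M}^\delta$ is within $1/M$ of
its infimum. By \eqref{basic} these infima are bounded, and therefore $\tilde S$
decreases by at most $O(1/M)$ within distance $\delta$ of $x_M$. The radial derivative of
$\tilde S$ then keeps $x_M$ bounded, and every limit point $z$ is a local minimizer of
$S$. Thus $z\in\mathcal{Z}$. Along a subsequence converging to $z$, the step $z'-x_M$ is
eventually feasible, and
\[
\phi_{f_M}^\delta(x_M)\ge MS(x_M)+p(x_M)-p(z')+R_p(x_M,z'-x_M)\ge R_p(z,z'-z)-o(1).
\]
Letting $\eta\to0$ and $\delta\to|z'-z|$, we deduce from \eqref{chord} that
$B\ge1/\theta_*$.
\end{proof}

\section{The {\sf TR$q$PR} algorithm and its complexity}

We now turn to the cost of an attainable radius. The following method ({\sf PR} stands for
Prescribed Radii) is {\sf TR$q$DA} with frozen radii. Because the Lipschitz bounds are
known, it needs neither function values nor an acceptance test. Overbars denote inexact
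quantities.

\begin{center}\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 3.1: Trust Region with Prescribed Radii ({\sf TR$q$PR})}
\begin{description}
\item[Step 0: Initialisation.] A point $x_0$, a set of orders
$J\subseteq\{1,\ldots,q\}$, and values $\epsilon_j,\delta_j,L_j$ with $\theta_j<1$ for
$j\in J$ are given. Set $\xi_j=\frac13(1-\theta_j)\tau_j$ and $k=0$.
\item[Step 1: Evaluation.] Compute the derivatives $\overline{\nabla^if}(x_k)$ with
errors at most $\zeta_i$, where $\sum_{i=1}^j\zeta_i\delta_j^i/i!\le\xi_j$ for all
$j\in J$.
\item[Step 2: Termination test.] For $j\in J$, let $d_{k,j}$ maximize
$\overline{\DT}_{f,j}(x_k,d)$ over $\|d\|\le\delta_j$. If
$\overline{\DT}_{f,j}(x_k,d_{k,j})\le\tau_j-\xi_j$ for all $j\in J$, return $x_k$.
\item[Step 3: New iterate.] Choose a $j$ for which this fails and set
$x_{k+1}=x_k+d_{k,j}$. Increase $k$ by one and go to Step~1.
\end{description}}}\end{center}

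By Lemma~\ref{easy}, the restriction $\theta_j<1$ is harmless for $j\le2$. In what
follows, $\Gamma$ is an upper bound on $f(x_0)-\inf f$.

\begin{lemma}\label{upper1}
Suppose that AS.1 and AS.2 hold. Then {\sf TR$q$PR} returns a point satisfying the
inequalities in \eqref{strong} for all $j\in J$ after at most
$1+\Gamma/\min_{j\in J}\xi_j$ evaluations of the derivatives.
\end{lemma}

\begin{proof}
On the ball of radius $\delta_j$, the exact and inexact decrements differ by at most
$\xi_j$. The returned point therefore passes the tests. If Step~3 is executed,
\eqref{basic} gives $f(x_k)-f(x_{k+1})\ge\tau_j-2\xi_j-\theta_j\tau_j=\xi_j$.
\end{proof}

For small $\theta$ it pays to take steps longer than $\delta$. The regularization
iteration of \cite{BGMST17,CGT20} does so.

\begin{lemma}\label{upper2}
Suppose that AS.1 and AS.2 hold and that $\theta\le2^{-q}/(3q+4)$. Let
$\Lambda=L/(q+1)!$ and $r=\frac12\delta\,((3q+4)\theta)^{-1/q}$. Then a solution of
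\eqref{test} can be found with at most $1+\Gamma/(\Lambda r^{q+1})$ exact evaluations.
\end{lemma}

\begin{proof}
Let $x_{k+1}=x_k+s_k$, where $s_k$ is a global minimizer of
$m_k(s)=T_{f,q}(x_k,s)+2\Lambda\|s\|^{q+1}$. Then
$f(x_{k+1})\le f(x_k)-\Lambda\|s_k\|^{q+1}$, so a step with $\|s_k\|\le r$ occurs within
the stated number of evaluations. The gradient of $f(x_k+s)-m_k(s)$ has norm at most
$3(q+1)\Lambda\|s\|^q$, and $m_k(s_k+d)\ge m_k(s_k)$. Since $\delta\le r$, \eqref{basic}
gives, for this step,
\[
\phi_f^\delta(x_{k+1})\le3(q+1)\Lambda(2r)^q\delta+\Lambda\delta^{q+1}
\le(3q+4)\Lambda(2r)^q\delta=\Lambda\delta^{q+1}/\theta.\qedhere
\]
\end{proof}

\subsection{Placing a hard problem in a valley}

To prove that these bounds are optimal, we spend all but a fraction of order $1-\theta$
of the Lipschitz constant on valleys. The rest is spent on a function whose stationary
points are hard to find. Near the critical radius the valleys almost exhaust the
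tolerance, so that a very gentle slope along them is enough to violate \eqref{test}.

We use the chain functions $\bar f_m\in C^\infty(\R^m)$ of Carmon, Duchi, Hinder and
Sidford. They have the following properties; see \cite{CDHS20}, and also \cite{ACD23} for
the coordinatewise gradient bound.
\begin{description}
\item[(C1)] $\bar f_m(0)-\inf\bar f_m\le12m$ and $|\partial_i\bar f_m|\le23$ for all
$i$. For each $j\ge2$, $\|\nabla^j\bar f_m\|$ is bounded by a constant depending only on
$j$.
\item[(C2)] If $|t_m|<1$, there is an $i$ with $|t_i|<1$ and
$|\partial_i\bar f_m(t)|>1$.
\item[(C3)] If $|t_i|<\frac12$ for all $i\ge k$, then $\bar f_m$ coincides near $t$ with
the function obtained by setting the variables of index larger than $k$ to zero.
\end{description}
As in \cite{CDHS20}, the chain is hidden along random directions. We use one block of
variables for each link, as is done for instance in \cite{Wu26}.

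\begin{lemma}\label{chain}
There is an $\ell\ge1$, depending only on $q$, with the following property. For every
$m\ge1$ and all large enough $N$, there is a random smooth function
$F(y)=G(y)+\frac1{10}\|y\|^2$ of $y=(y_1,\ldots,y_m)\in(\R^N)^m$ such that
\[
F(0)-\inf F\le12m,\qquad\|\nabla_{y_i}G\|\le23,\qquad
\|\nabla^jG\|,\ \|\nabla^jF\|\le\ell\quad(2\le j\le q+1).
\]
For any randomized algorithm that sees $F$ and all its derivatives at its evaluation
points, with probability at least $\frac34$ each of the first $m$ such points satisfies
$\max_i\|\nabla_{y_i}F\|>\frac12$.
\end{lemma}

\begin{proof}
Let $u_1,\ldots,u_m$ be independent and uniform on the unit sphere of $\R^N$. Set
$t_i=120\,\langle u_i,Q(y_i/120)\rangle$ and $G(y)=\bar f_m(t)$. The bounds follow from
(C1) and the chain rule. They do not depend on $m$, because the term of
$\nabla^jG[d]^j$ that involves first derivatives of $\bar f_m$ is at most a constant times
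$\sum_i\|d_i\|^j\le\|d\|^j$.

Suppose that $|t_m|<1$, and take $i$ from (C2). If $\|y_i\|\ge120$, then
$\|\nabla_{y_i}F\|\ge24-23$. Otherwise
$|\langle u_i,\nabla_{y_i}F\rangle|=|\partial_i\bar f_m(t)+t_i/5|>\frac45$.

Now answer the $k$-th evaluation with the function in which $t_{k+1},\ldots,t_m$ are
replaced by zero. The $k$-th point is then independent of $u_k,\ldots,u_m$. Since $Q$ is
bounded, concentration on the sphere shows that, with probability at least
$1-2m^2e^{-cN}$ for an absolute $c>0$, the $k$-th point has $|t_i|<\frac12$ for all
$1\le k\le i\le m$. On this event the answers are those of $F$, by (C3), and
$|t_m|<\frac12$ at all $m$ points.
\end{proof}

Fix $\theta\in(0,1)$ and set
\begin{equation}\label{params}
\eta=\frac{1-\theta}4,\qquad b=\frac{\eta}{2\ell},\qquad s=32\,\ell\,\theta^{-1/q},\qquad
\sigma=s\delta,\qquad a=b\,\sigma^{q+1}.
\end{equation}
Take $w$ and $Y$ from the proof of Lemma~\ref{extremal}, for this $\eta$ and $N=8$. For
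even $N>8$, define them by the same formulae, with the same constants and radial
truncations. A real orthogonal matrix acting on $\C^{N/2}$ leaves $w$ invariant and
commutes with $Y$. Any two vectors of $\C^{N/2}$ can be moved into $\C^4$ by such a
matrix, and on the corresponding subspace $w$ and $Y$ reduce to those for $N=8$. Applying
this to a point and a direction shows that $w\ge0$, that $\Lambda(w)\le1$, and that the
bounds on the derivatives of $w$ and $Y$ are the same for all $N\ge8$.

For $x=(x_1,\ldots,x_m)$, put $y(x)=(Y(x_1),\ldots,Y(x_m))/\sigma$ and
\begin{equation}\label{hard}
f(x)=(1-\eta)\sum_{i=1}^mw(x_i)+g(x),\qquad
g(x)=aF(y(x))+\frac{a\kappa}{\sigma^2}\sum_{i=1}^m\|Y(x_i)\|^4 .
\end{equation}

\begin{lemma}\label{transfer}
There are $\kappa\ge1$ and $\delta_0>0$, depending only on $q$ and $\theta$, such that the
following holds for $\delta=\delta_0$. The function \eqref{hard} attains its minimum,
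$\Lambda(f)\le1$, and the constants $L_{f,j}$ are bounded in terms of $q$ and $\theta$.
Moreover,
\[
\phi_f^\delta(x)\le\delta^{q+1}/\theta\quad\mbox{implies}\quad
\max_i\|\nabla_{y_i}F(y(x))\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
We fix $\kappa$ below, independently of $\delta$, and then take $\delta$ small. The
$O(\cdot)$ terms depend only on $q$, $\theta$ and $\kappa$. Write
\[
g(x)=aG(y(x))+b\,\sigma^{q-1}\sum_iH(x_i),\qquad
H=\tfrac1{10}\|Y\|^2+\kappa\|Y\|^4 .
\]
Apply the chain rule as in Lemma~\ref{chain}. The term of $\nabla^{q+1}g$ that involves
$\nabla^{q+1}G$ has norm at most $2^{q+1}b\ell\le(q+1)!\,\eta/2$, and the other terms are
$O(\delta)$. Hence $\Lambda(g)\le\eta$. For derivatives of order at least two, the norm
for a separable sum is at most the largest norm for a summand, and so $\Lambda(f)\le1$.
The other Lipschitz constants are bounded in the same way. The minimum is attained
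because $w$ is coercive and $g$ is bounded.

Suppose now that $\phi_f^\delta(x)\le\delta^{q+1}/\theta$ and that
$\|\nabla_{y_i}F(y(x))\|>\frac12$ for some $i$. Restricting $f$ to an affine subspace
through $x$ cannot increase $\phi_f^\delta(x)$. We freeze all blocks but the $i$-th. We
then restrict that block to a copy of the space for $N=8$ which contains $x_i$ and whose
factor $\C^4$ contains $\nabla_{y_i}F(y(x))$. The derivative bounds on $F$, $G$ and $g$
are inherited, so we may assume that $m=1$ and $N=8$. By \eqref{basic},
\begin{equation}\label{nodescent}
f(x)-f(x+d)\le2\delta^{q+1}/\theta\quad\mbox{for all }\|d\|\le\delta .
\end{equation}

\emph{The point $x$ is close to the valley.} Apply Lemma~\ref{dich} with $\gamma=\eta/3$.
Since $\nabla g=O(\delta^{q-1})$, case (a) would decrease $f$ by
$(1-\eta)c_\gamma\delta^2-O(\delta^q)$. As $q\ge3$, this contradicts \eqref{nodescent}.
Thus case (b) holds for some $\bar x\in\Sigma$.

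\emph{The vector $Y(x)$ is small.} Let $r$ and $\psi$ be as in
Lemma~\ref{extremal}(iii). Suppose that $\psi\ge\kappa\delta$, and take the point $x'$ for
$t=\delta/3$. Then
\[
H(x)-H(x')\ge\big(\tfrac1{10}+\kappa r^2\sin^2\psi\big)\,r^2\sin t\,\sin(2\psi-t)
\ge c_0\kappa\delta^2
\]
for an absolute $c_0>0$. Indeed, if $\psi\le\pi/4$, then
$\sin(2\psi-t)\ge2\kappa\delta/\pi$. If $\psi>\pi/4$, the first factor exceeds $\kappa/8$
and $\sin(2\psi-t)\ge\sin t$. Since $w(x')=w(x)$ and $|G(y(x))-G(y(x'))|\le46/s$,
\[
f(x)-f(x')\ge b\,s^{q-1}(c_0\kappa-46s)\,\delta^{q+1}.
\]
We fix $\kappa\ge1$ so large that this contradicts \eqref{nodescent}. Hence
$\psi<\kappa\delta$, and $\|Y\|=O(\delta)$ within distance $\delta$ of $x$.

\emph{A step along the valley violates the test.} Let $e$ be the unit vector along
$-\nabla F(y(x))$. Take $u\in\mathcal{U}_{\bar x}$ from Lemma~\ref{extremal}(ii), and then
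$d$ from Lemma~\ref{dich}(b). We have $\|Y(x+d)-Y(x)\|\le2\delta$ and
\[
\langle Y(x+d)-Y(x),e\rangle\ge(\tfrac12-2\gamma)\delta-O(\delta^2)\ge\tfrac14\delta .
\]
Consequently
\[
F(y(x))-F(y(x+d))\ge\frac1{8s}-\frac{2\ell}{s^2}\ge\frac1{16s}.
\]
The quartic term of $g$ is $O(\delta^{q+3})$ at both points. Using \eqref{basic} for $g$,
and then \eqref{params},
\begin{align*}
\frac{\DT_f(x,d)}{\delta^{q+1}}
&\ge(1-\eta)(1-\eta-\gamma)+\frac{b\,s^q}{16}-\eta-O(\delta^2)\\
&\ge1-4\eta+\frac{b\,s^q}{16}\;\ge\;\theta+256\,\frac{1-\theta}\theta\;>\;\frac1\theta .
\end{align*}
This contradicts our assumption on $\phi_f^\delta(x)$.
\end{proof}

\subsection{Evaluation complexity for a prescribed radius}

Let $\mathcal{F}$ be the class of problems, in all dimensions, that satisfy AS.1 and AS.2
with $L_{f,q}\le L$ and $f(x_0)-\inf f\le\Gamma$. An evaluation returns the exact values
of $f$ and of its first $q$ derivatives at one point. Let $\mathcal{E}$ be the least number
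of evaluations with which some randomized algorithm solves \eqref{test}, with probability
at least $\frac12$, for each problem in $\mathcal{F}$.

\begin{theorem}\label{main}
For every $q\ge3$ there are constants $c_q,C_q>0$ such that, for all
$\epsilon,\delta,L,\Gamma>0$ with $\theta=L\delta/((q+1)\epsilon)<1$,
\begin{equation}\label{rate}
c_q\,\frac{\Gamma L^q}{\epsilon^{q+1}}\,\frac1{\theta^{\,q-1/q}(1-\theta)}-1
\;\le\;\mathcal{E}\;\le\;
C_q\,\frac{\Gamma L^q}{\epsilon^{q+1}}\,\frac1{\theta^{\,q-1/q}(1-\theta)}+1 .
\end{equation}
The upper bound is achieved deterministically. The lower bound holds for $C^\infty$
functions that attain their minimum, even if evaluations return derivatives of all orders.
If $\delta$ is below a positive threshold depending only on $q$ and $\theta$, it also holds
under the restriction $L_{f,j}\le L$ for all $j\le q$.
\end{theorem}

\begin{proof}
Since $\epsilon=L\delta/((q+1)\theta)$, the expression multiplying $c_q$ and $C_q$ equals
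$(q+1)^{q+1}A$, where
\begin{equation}\label{Adef}
A=\frac{\Gamma}{L\delta^{q+1}}\,\frac{\theta^{1+1/q}}{1-\theta}.
\end{equation}
If $\theta\le2^{-q}/(3q+4)$, the upper bound follows from Lemma~\ref{upper2}. Otherwise it
follows from Lemma~\ref{upper1} with $J=\{q\}$, because
$\Gamma/\xi_q=3(q+1)!\,A\,\theta^{-1/q}$.

For the lower bound, let
\[
m=\left\lfloor\frac{(q+1)!\,\Gamma}{12\,b\,s^{q+1}L\delta^{q+1}}\right\rfloor .
\]
By \eqref{params}, the fraction is $A$ times a constant depending only on $q$. It is thus
enough to show that $\mathcal{E}\ge m$, and we may assume that $m\ge1$. Build \eqref{hard}
with $m$ blocks, a large even $N$, and the radius $\delta_0$ of Lemma~\ref{transfer}. Start
from a point at which $w$ and $Y$ vanish in every block. There $f$ exceeds its infimum by
at most $12ma$, with $a=b\,s^{q+1}\delta_0^{q+1}$. Now apply \eqref{scale} with
$t=\delta/\delta_0$ and multiply by $L/(q+1)!$. The resulting problem belongs to
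$\mathcal{F}$. For $j<q$, its constant $L_{f,j}$ is at most $L(\delta/\delta_0)^{q-j}$
times a function of $q$ and $\theta$, and so is at most $L$ for small $\delta$.

The only random ingredient of \eqref{hard} is $F$, and an evaluation of $f$ at $x$ can be
computed from one of $F$ at $y(x)$. Consider an algorithm that uses at most $m-1$
evaluations, and count its output as a further evaluation point. By Lemmas~\ref{chain} and
\ref{transfer}, the output violates \eqref{test} with probability at least $\frac34$. The
same then holds for some fixed realization of $F$, and so $\mathcal{E}\ge m$.
\end{proof}

\section{Discussion of the optimality radius}

At the critical value $\theta=1$, every global minimizer satisfies \eqref{test}. However, a
solution for $\theta=1$ is also one for every $\theta<1$ with the same $\delta$ and $L$,
and \eqref{Adef} tends to infinity as $\theta\to1$. For functions that attain their minimum,
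the critical radius is therefore attainable, but not within any number of evaluations that
is independent of the dimension.

Our results also bear on the accuracy requested by {\sf TR$q$DA}. Suppose that it solves
its subproblems exactly. At termination, \eqref{test} holds and its verification step
ensures that the bound $\zeta_1$ on the gradient error satisfies
$\zeta_1\delta\le\epsilon\delta^q/q!$. On any fixed valley function with $\lambda(w)>0$,
Theorem~\ref{instance} then forces $\delta=O(\epsilon)$ and $\zeta_1=O(\epsilon^q)$. The
small radii and high accuracies allowed for in the worst-case analysis of \cite{CGT21} thus
occur on a single problem, from every starting point.

We finally examine the role of AS.1. Up to order two it is not needed for existence. If $f$
is $C^2$ and bounded below, the minimizers of $f+\mu\|x\|^2$ satisfy
$\|\nabla f\|=O(\sqrt\mu)$ and $\nabla^2f\succeq-2\mu I$, and so satisfy \eqref{strong} with
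$q=2$ for small $\mu$. This is an elementary case of the variational principles of Ekeland
\cite{Eke74} and of Borwein and Preiss \cite{BP87}. There is no analogue at order three,
even for polynomials. The example is the classical $x^2+(xy-1)^2$, with its valley made
increasingly stiff.

\begin{theorem}\label{poly}
Let $f(x,y)=x^2+(1+y^6)(xy-1)^2$. There is a $c>0$ such that
$\phi_{f,3}^\delta(x,y)\ge c\,\delta^3$ for all $(x,y)\in\R^2$ and all $\delta\in(0,1]$.
Hence, if $\epsilon_3<6c$, this nonnegative polynomial has no strong approximate minimizer
of any order $q\ge3$, for any radii in $(0,1]$.
\end{theorem}

\begin{proof}
Completing the square gives $f=a(y)(x-\xi(y))^2+m(y)$, where
\[
a=1+y^2+y^8,\qquad m=(1+y^6)/a,\qquad\xi=y\,m .
\]
We have $(1/m)'=2y\,[1-3y^4/(1+y^6)^2]$. The bracket is positive, because
$1+y^6\ge3\cdot4^{-1/3}y^2$ and $3\cdot4^{-1/3}>\sqrt3$. The only critical point of $f$ is
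therefore the origin, where the Hessian is indefinite. On any compact set, a gradient or
negative-curvature step then gives $\phi_{f,3}^\delta\ge c'\delta^2$ for small $\delta$.
As $\phi_{f,3}^\delta$ is nondecreasing in $\delta$, the claim holds on compact sets.

Let $a_i$, $\xi_i$ and $m_i$ be the Taylor coefficients of $a$, $\xi$ and $m$ at $y$, and
let $r=x-\xi_0$. Suppose first that $a_0r^2\ge\delta^3$. Since $f$ is quadratic in $x$ and
$a_0\ge1$, a step in $x$ alone gives a decrement of at least
$a_0\min[|r|,\delta]^2\ge\delta^3$.

Suppose next that $a_0r^2<\delta^3$, so that $|r|\le1$. By the first paragraph and the
symmetry $f(-x,-y)=f(x,y)$, we may assume that $y$ is large and positive. Then
\[
a_0\sim y^8,\quad a_i=O(y^{8-i}),\quad\xi_i\sim(-1)^iy^{-1-i},\quad
m_1\sim-2y^{-3},\quad m_2,m_3=O(y^{-4}).
\]
Let $h=\delta/2$ and $d=(\xi_1h+\xi_2h^2,\,h)$, so that $\|d\|\le\delta$. Expanding $f$ to
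total degree three in the step, and then substituting $d$, gives
\[
\DT_{f,3}=(a_0-a_1h)\,\xi_2^2h^4-\sum_{i=1}^3(m_i+r^2a_i)h^i+2r(a_0\xi_3-a_2\xi_2h)h^3 .
\]
Since $r=O(y^{-4}h^{3/2})$, the terms containing $r$ are $O(h^4)$, uniformly in $y$. For
large $y$ we conclude that $\DT_{f,3}\ge\frac12y^2h^4+y^{-3}h$. The first term is at least
$h^3$ if $h\ge2y^{-2}$. Otherwise the second is, provided $y\ge4$. Hence
$\phi_{f,3}^\delta\ge\delta^3/8$.
\end{proof}

\section{Conclusions}

For every order $q\ge3$ and in two or more variables, the radius of a strong approximate
minimizer can be guaranteed up to $(q+1)\epsilon/L$ and no further. The optimal cost of each
smaller radius is given by \eqref{rate}. A fixed fraction of the critical radius costs
$\Theta(\epsilon^{-(q+1)})$ evaluations, which may be inexact, and the cost grows like
$(1-\theta)^{-1}$ as the critical radius is approached.

Some boundary cases are not settled here. We have not found the critical constant for $n=1$
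and $q=3$, nor decided in general whether a solution exists exactly at the critical radius.
For even $q$ and $n\le5$, Theorem~\ref{critical} excludes each supercritical radius
separately, and we have not shown that one function excludes them all, as it does in
Corollary~\ref{single}.

\end{document}
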